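# Linkage Functions with Random Leaf Features Beat Average Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Average linkage recovers one third of the optimal Moseley–Wang revenue in hierarchical clustering (HC), and no more in the worst case. Nerem et al. (2026), who introduced the neural model NN-linkage, ask whether a learned merge rule can do better. We show that a better rule exists once each point carries independent random bits. We construct a polynomial-time linkage function whose expected revenue is at least $1/3+c$ times the optimum on every nonnegative similarity matrix, for a very small absolute constant $c>0$. Its score uses only the similarities and bits inside the two candidate clusters, and does not use the input size. For similarities in $[0,1]$ with sufficiently large average degree, we give linkage functions with ratio $0.585-\varepsilon$ in polynomial time, and $1-\varepsilon$ with unbounded computation. For inputs with at most $N$ points and $b$-bit similarities, a ReLU NN-linkage model of size $\mathrm{poly}(N,b)$ attains ratio $1/3+c/2$ without a transformer, provided its initializer receives the similarities.

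## 1 Introduction

A linkage algorithm scores each pair of current clusters and merges the best pair. NN-linkage (Nerem et al., 2026) replaces the hand-designed score with a recurrently applied neural network. This enlarges the space of merge rules considerably, and its authors ask whether the larger space contains a rule with a better guarantee than average linkage for the objective of Moseley and Wang (2017).

An encoder that sees the whole input could solve the instance before any merge takes place. We therefore study scores that see only the two candidate clusters. Such a score has no access to the degree of a point, the total weight, or the number of points. Clusters learn about the input by growing, and growth cannot be undone. The known algorithms with ratio above $1/3$ instead begin with a semidefinite program on the entire input.

**Our Contribution.** We show that independent random features at the leaves suffice to pass $1/3$. The construction combines two rules.

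The *split rule* runs average linkage inside two random halves, and then attaches a few held-out points to the half they prefer. It gains when similarities are concentrated on few neighbors.

The *relay rule* handles similarities that are spread out. One cluster absorbs a small sample and computes a good tree for it. That cluster cannot build the tree for the remaining points, since everything it acts on becomes part of it. It can, however, teach other clusters. We reserve pools of points with randomly guessed labels, and the teacher absorbs exactly those points whose guess is wrong. The survivors form correctly labeled training sets, and these build the branches of the tree. In this way any approximation algorithm becomes a linkage function, up to an error that is small on spread-out inputs (Thm. 3).

Together the rules give ratio $1/3+c$ on all inputs (Thm. 5), and NN-linkage can express the combination (Cor. 6). All guarantees are in expectation over the features. They concern the existence of rules, not their discovery by training.

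**Related Work.** Moseley and Wang (2017) introduced revenue as the dual of the cost of Dasgupta (2016), and proved the ratio $1/3$ for average linkage. Charikar et al. (2019) showed that this analysis is tight and obtained $0.336$ by semidefinite programming. Ahmadian et al. (2020) and Alon et al. (2020) raised the ratio to $0.4246$ and $0.585$. These three algorithms work top-down. We use the last as a subroutine, and we know of no earlier linkage function with ratio above $1/3$.

Several ingredients have precedents. Solving a partition problem on a sample and extending the solution goes back to Arora et al. (1999) and Goldreich et al. (1998). Bhaskara et al. (2018) subsample Max-Cut at large average degree. Controlling approximate fixed points through the width of a set of gradients follows Eldan (2018). Constant-size sketches of trees are due to Vainstein et al. (2021), and Lem. 2 is a version of theirs. The gain of the split rule resembles the greedy advantage for bounded-degree constraint problems (Barak et al., 2015). Random node features are a standard way to strengthen graph neural networks (Sato et al., 2021).

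## 2 Model

**Preliminaries.** The input is a set $V$ of $n$ points and a symmetric matrix $w\ge0$ with zero diagonal. We write $w(A,B)$ for the total similarity between $A$ and $B$, $d_v=w(v,V)$, and $W=\frac12\sum_v d_v$. For a binary tree $\mathcal T$ on $V$, let $\mathcal T_{uv}$ be the smallest cluster containing $u$ and $v$. The revenue is

$$\operatorname{rev}(\mathcal T)=\sum_{\{u,v\}}w_{uv}\,(n-|\mathcal T_{uv}|).$$

Equivalently, each triple of points earns the similarity of the pair that is joined first. Let $\mathrm{OPT}$ be the maximum revenue. We assume $n\ge3$ and $W>0$, since otherwise $\mathrm{OPT}=0$.

The *share* of a triple is the mean of its three similarities, and the shares sum to $\mathrm{Avg}=(n-2)W/3$. Average linkage earns at least $\mathrm{Avg}$ (Moseley and Wang, 2017). Hence $\mathrm{Avg}\le\mathrm{OPT}\le3\,\mathrm{Avg}$ and $nW\le9\,\mathrm{OPT}$.

Each point carries an independent string of fair random bits, its *feature*, which we divide into independent components as needed. A *linkage function* assigns a symmetric score to disjoint clusters $A,B$, using only the similarities within $A\cup B$ and the features of the points in $A$ and in $B$. The algorithm repeatedly merges a pair of highest score. Our guarantees hold for every way of breaking ties.

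Two quantities measure how concentrated the similarities are. For $E\subseteq V\setminus\{v\}$, let $Y_v(E)=|E|\sum_{\{u,z\}\subseteq E}(w_{uv}-w_{zv})^2$, and define

$$R=\sum_v\Bigl(\sum_u w_{uv}^2\Bigr)^{1/2},\qquad \Gamma=\sum_v\sqrt{Y_v(V\setminus\{v\})}.$$

By Cauchy–Schwarz, $R\ge 2W/\sqrt{n-1}$. All proofs are in App. A.

**The Split Rule.** Each point is *late* with probability $\theta$. Otherwise it is *early* and has a uniform sign. With $\phi(a)=a/(1+a)$, the score of $A,B$, up to swapping them, is:

- $2+\phi\bigl(w(A,B)/(|A||B|)\bigr)$, if all points of $A\cup B$ are early and have the same sign;
- $1+\phi\bigl(w(v,A_0)/|A_0|\bigr)$, if $B=\{v\}$ is late and the set $A_0$ of early points of $A$ is nonempty;
- $0$ otherwise.

**Proposition 1 (Split rule).** *For $\theta\le1/10$, the split rule has expected revenue at least $(1-3\theta^2)\mathrm{Avg}+\theta\Gamma/8$.*

**The Relay Rule.** Fix an HC algorithm $\mathsf{ALG}$ and small rational parameters $\eta,\delta,\tau\in(0,1)$. Let $h=2\lceil1/\eta\rceil$. The *labels* are the $k=2^h$ binary strings of length $h$. Set $\chi_{ijl}=1$ if the longest common prefix of $i$ and $j$ is not a prefix of $l$, and $\chi_{ijl}=0$ otherwise. Labels describe any tree up to a small error.

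**Lemma 2 (Label sketch).** *Given a binary tree $\mathcal T$ on $m$ points, one can compute labels $x_v$ in polynomial time such that, for all $u\ne v$, at least $m-|\mathcal T_{uv}|-\eta m$ points $z$ have $\chi_{x_ux_vx_z}=1$.*

An *array* $\mu\ge0$ has a row $\mu_v$ for each point and a column $\mu^i\in\mathbb R^V$ for each label. Put $\mu^+=\sum_i\mu^i$. A *soft labeling of $S$* is an array whose rows are probability vectors on $S$ and zero elsewhere. We identify a label with its indicator vector. Define

$$F(\mu)=\sum_{i,j,l}\chi_{ijl}\,(\mu^{i\top}w\mu^j)(\mathbf 1^\top\mu^l),\qquad D_v(\mu)=(w\mu^+)_v(\mathbf 1^\top\mu^+)+\mu^{+\top}w\mu^+ .$$

The gradient $g_v(\mu)$ of $F$ with respect to row $v$ has entries

$$g_{vi}(\mu)=2\sum_{j,l}\chi_{ijl}(w\mu^j)_v(\mathbf 1^\top\mu^l)+\sum_{j,l}\chi_{jli}\,\mu^{j\top}w\mu^l\ \in[0,2D_v(\mu)].\tag{1}$$

Let $\Pi$ be Euclidean projection onto the probability simplex. With the convention $0/0=0$, our classifier is

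$$\Phi_v(\mu)=\Pi\Bigl(\frac{g_v(\mu)}{\eta D_v(\mu)}\Bigr).$$

It is unchanged when $\mu$ is rescaled, and it uses only similarities among $v$ and the support of $\mu$. Each point has a uniform number $\rho_v\in[0,1]$ in its feature. To *draw* a label for $v$ from a distribution, we invert its cumulative distribution function at $\rho_v$.

Algorithm 1 turns a set $S$ into a soft labeling that $\Phi$ nearly reproduces. Separate feature components of the points of $S$ supply an ordering of $S$ and any random bits that $\mathsf{ALG}$ needs. We write $W_S$ for the total similarity within $S$.

> **Algorithm 1** (input $S$)
> 1. Run $\mathsf{ALG}$ on $S$, and let $y$ be the labeling of its tree from Lem. 2.
> 2. For $v\in S$, set $D_v=|S|\,w(v,S)+2W_S$ and $f_v=\Phi_v(y)-y_v$.
> 3. If $\sum_{v\in S}D_v\|f_v\|^2\le\tau^2\sum_{v\in S}D_v$, return $y$.
> 4. Set $y_v\leftarrow y_v+\frac{\eta}{5k^3}f_v$ for $v\in S$, and go to step 2.

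Each point is a *teacher* with probability $\delta$. For each of the $k^2$ pairs of labels $(j,i)$, it lies in *pool* $(j,i)$ with probability $\delta$. These roles are exclusive, and all remaining points are *ordinary*. The score of $A,B$ is given by the first applicable line, up to swapping $A$ and $B$.

| Score | Condition |
|---|---|
| $5$ | All points of $A\cup B$ are teachers. |
| $4$ | $A$ contains a teacher, $B=\{v\}$ lies in a pool $(j,i)$, and the label drawn from $\Phi_v(y)$ is not $i$. Here $y$ is the output of Algorithm 1 on the teachers in $A$. |
| $3$ | All points of $A\cup B$ are pool points with the same first index. |
| $2$ | $A$ has no teacher and has pool points, all with first index $j$. Also $B=\{v\}$ is ordinary, and the label drawn from $\Phi_v(\nu)$ is $j$. Here $\nu$ gives label $i$ to the points of $A$ from pool $(j,i)$ and is zero elsewhere. |
| $1+\frac{\ell}{h+1}$ | Both clusters have pool points and neither has a teacher. Here $\ell$ is the length of the longest common prefix of all their first indices. |
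| $0$ | Otherwise. |

**Theorem 3 (Algorithms as linkage functions).** *Suppose $\mathsf{ALG}$ has expected revenue at least $\beta\,\mathrm{OPT}$ on every input. For every $\varepsilon>0$, there are parameters $\eta,\delta,\tau$ and a constant $C_\varepsilon$ such that, on every input, the relay rule satisfies*

$$\mathbb E\operatorname{rev}\ge(\beta-\varepsilon)\,\mathrm{OPT}-C_\varepsilon\,nR .$$

*If $\mathsf{ALG}$ runs in polynomial time, so does the rule, for fixed $\varepsilon$.*

The main difficulty is that the teacher's labeling may overfit its sample. We show that, after a small change of normalization, all classifiers the teacher could produce lie in one class of Rademacher complexity $O(nR)$. Because the labeling is nearly a fixed point of $\Phi$, each student can then recover it from its own sample.

**Corollary 4 (Large average degree).** *For every $\varepsilon>0$ there is $d_0$ such that, on inputs with similarities in $[0,1]$ and $2W/n\ge d_0$, one linkage function has expected revenue at least $(1-\varepsilon)\mathrm{OPT}$, and a polynomial-time one has expected revenue at least $(0.585-\varepsilon)\mathrm{OPT}$.*

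After rescaling, this class contains the large instances of Charikar et al. (2019), on which average linkage has ratio $1/3+o(1)$.

**Worst-Case Guarantee.** To combine the rules, place each point in a set $U$ with probability $q$. Pairs of clusters inside $U$ use the relay rule, pairs outside $U$ use the split rule, and all other pairs score $-1$.

**Theorem 5 (Beating one third).** *There are an absolute constant $c>0$ and a polynomial-time linkage function with random leaf features whose expected revenue is at least $(1/3+c)\,\mathrm{OPT}$ on every input.*

**Expressivity.** NN-linkage stores an embedding $\psi_{A,B}$ for each pair of clusters and reads the score from it linearly. It initializes $\psi$ from symmetric combinations of two leaf encodings. After $A$ and $B$ merge, it computes

$$\psi_{A\cup B,C}=\mathrm{MLP}_{\mathrm{update}}\bigl([\psi_{A,C}+\psi_{B,C},\ |\psi_{A,C}-\psi_{B,C}|,\ \psi_{A,B}]\bigr).$$

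To apply the model to a similarity matrix, we take the random features as leaf inputs and pass $w_{uv}$ to the initializer as an extra argument.

**Corollary 6 (NN-linkage).** *For all $N$ and $b$, there is such a model with a pointwise encoder, ReLU activations and $\mathrm{poly}(N,b)$ parameters whose expected revenue is at least $(1/3+c/2)\,\mathrm{OPT}$ on every input with at most $N$ points and integer similarities in $[0,2^b)$.*

Finally, the error term in Thm. 3 cannot be dropped when $\beta=1$.

**Proposition 7 (A ceiling).** *With ties broken uniformly at random, every linkage function has expected revenue at most $\frac{23}{24}\mathrm{OPT}$ on the unweighted path with four vertices.*

## 3 Conclusion

With random leaf features, the ratio $1/3$ is not a limit of merge rules that see only two clusters. For similarities in $[0,1]$ with large average degree, such rules nearly match any worst-case guarantee of a general algorithm.

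Our constant $c$ is extremely small, and the best possible value is unknown. The embedding dimension in Cor. 6 also grows with $N$, so the model does not inherit the $O(n^2\log n)$ running time of fixed-size NN-linkage. It remains open whether a fixed embedding dimension can achieve a constant improvement at all input sizes.

## A Proofs

Besides the guarantee for average linkage, we use three published results. Below, all $\sigma$'s are independent uniform signs.

- **Alon et al. (2020).** A randomized polynomial-time algorithm has expected revenue at least $0.585\,\mathrm{OPT}$.
- **Khinchin's inequality (Szarek, 1976).** $\mathbb E|\sum_u\sigma_ua_u|\ge\|a\|_2/\sqrt2$.
- **Vector contraction (Maurer, 2016).** If each $H_v:\mathbb R^r\to\mathbb R$ is $L$-Lipschitz, and $t=(t_v)_v$ ranges over a bounded set, then $\mathbb E\sup_t\sum_v\sigma_vH_v(t_v)\le\sqrt2\,L\,\mathbb E\sup_t\sum_{v,a}\sigma_{va}t_{va}$.

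### Proof of Prop. 1

Let $E$ contain each point of $V\setminus\{v\}$ independently with probability $p$. Then $Y_v(E)$ is a sum of nonnegative terms, each requiring at most three points to lie in $E$. Writing $Y=Y_v(V\setminus\{v\})$, we have $\mathbb E\,Y_v(E)\ge p^3Y$ and $Y_v(E)\le Y$. Therefore

$$\mathbb E\sqrt{Y_v(E)}\ge p^3\sqrt Y.\tag{2}$$

Now let $E=E^+\cup E^-$ be the early points, with signs $\sigma_u$. The rule first runs average linkage on $E^+$ and on $E^-$. It then attaches each late point $v$ to a side $x_v\in\{\pm1\}$ with the largest average similarity to $v$, and finally joins the sides.

Early triples within one side earn at least their total share, by the guarantee for average linkage. Early triples meeting both sides earn their share in expectation, by symmetry. A triple with $v$ late and $u,z$ early earns

$$w_{uz}\mathbf 1[\sigma_u=\sigma_z]+\tfrac12(w_{uv}+w_{zv})\mathbf 1[\sigma_u\ne\sigma_z]+\tfrac14x_v(\sigma_u-\sigma_z)(w_{uv}-w_{zv}).$$

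Averaged over the signs and over which point is late, the first two terms give the share. For fixed $v$, the last term sums over $\{u,z\}\subseteq E$ to

$$\tfrac12x_v\bigl(|E^-|\,w(v,E^+)-|E^+|\,w(v,E^-)\bigr)=\tfrac14\Bigl|\sum_{u\in E}\sigma_u\bigl(|E|\,w_{uv}-w(v,E)\bigr)\Bigr|,$$

where the equality uses the choice of $x_v$. The coefficients of the signs have squared norm $Y_v(E)$. By Khinchin's inequality and Eq. (2), the total expected gain is at least $\theta(1-\theta)^3\Gamma/(4\sqrt2)\ge\theta\Gamma/8$.

The remaining triples have at least two late points. This has probability at most $3\theta^2$, and they earn a nonnegative amount. $\square$

### Proof of Lem. 2

We assign bits from the root down. Consider a node with $s$ leaves, to which a common prefix has been assigned. If $s\le\eta m$ or $s=1$, pad their labels with zeros.

Otherwise, descend through larger children to the last node $Q$ with more than $s-\eta m$ leaves. Fewer than $\eta m$ of the $s$ leaves lie outside $Q$. Give them the next bit $0$ and pad with zeros. Give the leaves of $Q$ the next bit $1$. If $Q$ is a leaf, pad its label. If not, use one more bit to distinguish its children, and recurse on them. Both children have at most $s-\eta m$ leaves, so $h$ bits suffice.

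If $u\ne v$ receive the same label, at most $\eta m$ points have that label. If they are separated while processing a node with $s$ leaves, at most $s$ points share their common prefix, and $|\mathcal T_{uv}|\ge|Q|>s-\eta m$. In both cases, at most $|\mathcal T_{uv}|+\eta m$ points share the prefix. $\square$

### Proof of Thm. 3

Choose $\eta\le\varepsilon/63$, and let $\delta$ be a power of $1/2$ with $(k^2+1)\delta\le\eta$. We choose $\tau$ at the end. Constants $C$ depend only on $\eta$ and $\delta$, and may change between occurrences. Put

$$\Delta_v=nd_v+2W,\qquad \mathcal E=nR+\tau nW.$$

Then $\sum_v\Delta_v=4nW$, and $D_v(\nu)=\Delta_v$ for every soft labeling $\nu$ of $V$.

**The execution.** Let $S$ be the set of teachers, $y$ the output of Algorithm 1 on $S$, and $\hat y=\Phi(y)$. Thus $\hat y$ is a soft labeling of all of $V$. Let $x_v$ be the label drawn from $\hat y_v$. The *student* $S_j$ consists, over all $i$, of the points $v$ of pool $(j,i)$ with $x_v=i$. Let $\nu_j$ be the array whose row $v$ is $x_v/\delta$ for $v\in S_j$, and zero otherwise.

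Suppose $S$ and all $S_j$ are nonempty. The scores force the following stages, in order.

1. The teachers merge.
2. They absorb every pool point that belongs to no student.
3. Each student merges.
4. Student $j$ absorbs each ordinary $v$ whose draw from $\Phi_v(\nu_j)$ is $j$, unless another student takes $v$ first.
5. The student clusters merge according to the prefix tree of their indices.

No stage creates a pair eligible for an earlier stage. Call an ordinary point $v$ *good* if its draw from $\Phi_v(\nu_j)$ equals $x_v$ for every $j$. A good point joins student $x_v$. Consequently, if $u\ne v$ and $z$ are good and $\chi_{x_ux_vx_z}=1$, then $z\notin\mathcal T_{uv}$.

**A seminorm.** For $f\in\mathbb R^V$, define

$$\|f\|_*=n\|wf\|_1+2W|\mathbf 1^\top f|=\sup_{p\in\mathcal P}p^\top f,$$

where $\mathcal P=\{nwz+2Wt\mathbf 1: z\in[-1,1]^V,\ |t|\le1\}$. Every $p\in\mathcal P$ has $|p_v|\le\Delta_v$, so $\|f\|_*\le\sum_v\Delta_v|f_v|$. If the coordinates of $f$ are independent, have mean zero and lie in $[-1,1]$, then bounding first moments by second moments gives

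$$\mathbb E\|f\|_*\le nR+2W\sqrt n\le2nR.\tag{3}$$

For an array, put $\|\mu\|_*=\sum_i\|\mu^i\|_*$. The product $f\mu$ scales row $v$ by $f_v$.

**Stability.** For arrays $\mu,\nu$ with row sums at most $1/\delta$,

$$|F(\mu)-F(\nu)|+\sum_v\Bigl(\|g_v(\mu)-g_v(\nu)\|+|D_v(\mu)-D_v(\nu)|\Bigr)\le C\|\mu-\nu\|_*.\tag{4}$$

Indeed, $F$, $g_v$ and $D_v$ are sums of boundedly many multilinear terms in the columns. Replace one column at a time. Let $f$ be the difference of two columns, and let $a,a'$ have entries bounded by $1/\delta$. Each resulting contribution to the left side is at most a constant times one of

$$|f^\top wa|\,|\mathbf 1^\top a'|,\quad |a^\top wa'|\,|\mathbf 1^\top f|,\quad \|wf\|_1|\mathbf 1^\top a|,\quad \|wa\|_1|\mathbf 1^\top f|,\quad n|f^\top wa|.$$

Each of these is at most $C\|f\|_*$, which proves Eq. (4).

By Eq. (1), for any vector $g'$,

$$\Delta_v\Bigl\|\frac{g_v(\mu)}{D_v(\mu)}-\frac{g'}{\Delta_v}\Bigr\|\le2\sqrt k\,|D_v(\mu)-\Delta_v|+\|g_v(\mu)-g'\|.\tag{5}$$

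Since $\Pi$ is $1$-Lipschitz, Eqs. (4) and (5) show that for every soft labeling $\nu$ of $V$,

$$\sum_v\Delta_v\|\Phi_v(\mu)-\Phi_v(\nu)\|\le C\|\mu-\nu\|_*.\tag{6}$$

**A uniform sampling bound.** Let $K=2/(\eta\delta^2)$. Let $\mathcal H$ be the class of soft labelings of $V$ with rows

$$\nu_v=\Pi\bigl(K(p^i_v)_i/\Delta_v\bigr),$$

where $p^i\in\mathcal P$ for each label $i$. This class does not depend on the features. Let $P$ contain each point independently with probability $\delta$, and put $\xi=\mathbf 1_P/\delta$. We claim that

$$\mathbb E\sup_{\nu\in\mathcal H}\|(\xi-\mathbf 1)\nu\|_*\le CnR.\tag{7}$$

Fix a column $i$. The supremum for that column is $\sup\sum_v(\xi_v-1)H_v(t_v)$, where $t_v=(p_v,(p^j_v)_j)$, the vectors $p$ and $p^j$ range over $\mathcal P$, and

$$H_v(t_v)=p_v\cdot\Pi\bigl(K(p^j_v)_j/\Delta_v\bigr)_i.$$

Clipping the first argument to $[-\Delta_v,\Delta_v]$ leaves these values unchanged and makes $H_v$ globally $(1+K)$-Lipschitz. With an independent copy $\xi'$, symmetrization bounds the expectation by $\mathbb E\sup\sum_v\sigma_v|\xi_v-\xi'_v|H_v(t_v)$. Conditioning on $\xi,\xi'$ and applying vector contraction bounds this by

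$$\sqrt2\,\frac{1+K}{\delta}\,(k+1)\,\mathbb E\|\sigma\|_*.$$

Eq. (3) and a sum over $i$ give Eq. (7).

**The teacher's labeling.** Put $m=|S|$. For every soft labeling $y$ of $S$, we have $D_v(y)=D_v$ as in Algorithm 1, and $\sum_{v\in S}D_v=4mW_S$. If $W_S=0$, the algorithm stops at once and Eq. (8) below is trivial. Otherwise define

$$\|f\|_D^2=\sum_{v\in S}D_v\|f_v\|^2,\qquad G(y)=F(y)-\tfrac\eta2\|y\|_D^2.$$

For $f_v=\Phi_v(y)-y_v$, the optimality condition for the projection gives $\langle g_v(y)-\eta D_v\Phi_v(y),f_v\rangle\ge0$. Thus $\langle\nabla G(y),f\rangle\ge\eta\|f\|_D^2$.

For any soft labeling $y'$ of $S$, Cauchy–Schwarz and the arithmetic–geometric mean inequality give

$$|f^{i\top}wf^j|\,(\mathbf 1^\top y'^l)\le\|f\|_D^2,\qquad |f^{i\top}wy'^j|\,|\mathbf 1^\top f^l|\le\tfrac12\|f\|_D^2.$$

The second derivative of $F$ along the segment from $y$ to $y+f$ is therefore at most $4k^3\|f\|_D^2$ in absolute value. A step of length $\lambda=\eta/(5k^3)$ increases $G$ by at least

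$$\bigl(\lambda\eta-(2k^3+\tfrac12)\lambda^2\bigr)\|f\|_D^2\ge\tfrac12\lambda\eta\|f\|_D^2.$$

Since $G$ takes values in an interval of length $\sum_{v\in S}D_v$, the algorithm stops after at most $2/(\lambda\eta\tau^2)$ steps. This is a constant, so rational inputs keep polynomial bit length. The running-time claim follows.

Let $\mathcal T^S$ be the tree returned by $\mathsf{ALG}$. By Lem. 2, the initial labeling has $F\ge2\operatorname{rev}(\mathcal T^S)-2\eta mW_S$. The regularizer is at most $2\eta mW_S$. Using this, and Cauchy–Schwarz with the stopping condition, the output satisfies

$$F(y)\ge2\operatorname{rev}(\mathcal T^S)-4\eta mW_S,\qquad \sum_{v\in S}D_v\|y_v-\hat y_v\|\le4\tau nW.\tag{8}$$

Restricting an optimal tree to $S$ retains each triple with probability $\delta^3$, so $\mathbb E\operatorname{rev}(\mathcal T^S)\ge\beta\delta^3\mathrm{OPT}$. Also $\mathbb E[mW_S]\le\delta^3nW+2\delta^2W$. From now on let $\mu=y/\delta$, so that $F(\mu)=F(y)/\delta^3$ and $\hat y=\Phi(\mu)$. Since $W\le nR$,

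$$\mathbb E\,F(\mu)\ge2\beta\,\mathrm{OPT}-4\eta nW-C\mathcal E.\tag{9}$$

**Extension to all points.** The quantity $D_v(\mu)$ depends only on $\mu^+=\mathbf 1_S/\delta$. Applying Eq. (4) to two arrays with a single nonzero column, and then Eq. (3), gives

$$\mathbb E\sum_v|D_v(\mu)-\Delta_v|\le C\,\mathbb E\|\mathbf 1_S/\delta-\mathbf 1\|_*\le CnR.\tag{10}$$

Define $\tilde y_v=\Pi\bigl(g_v(\mu)/(\eta\Delta_v)\bigr)$. By Eq. (1), each column of $g(\mu)$ lies in $(2/\delta^2)\mathcal P$, so $\tilde y\in\mathcal H$. Eq. (5) with $g'=g_v(\mu)$, together with Eq. (10), gives $\mathbb E\sum_v\Delta_v\|\hat y_v-\tilde y_v\|\le CnR$. Hence, if $P$ is the teacher set or any one pool, Eq. (7) yields

$$\mathbb E\|(\mathbf 1_P/\delta-\mathbf 1)\hat y\|_*\le CnR.\tag{11}$$

The dependence between $P$ and $\hat y$ does not matter, because Eq. (7) is uniform over $\mathcal H$. Now write

$$\mu-\hat y=(\mathbf 1_S/\delta)(y-\hat y)+(\mathbf 1_S/\delta-\mathbf 1)\hat y.$$

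The first term has seminorm at most $C\sum_{v\in S}\Delta_v\|y_v-\hat y_v\|$. Since $\Delta_v\le D_v/\delta^2+|\Delta_v-D_v(\mu)|$, Eqs. (8) and (10) bound its expectation by $C\mathcal E$. Eq. (11) handles the second term. So $\mathbb E\|\mu-\hat y\|_*\le C\mathcal E$, and Eqs. (4) and (6) give

$$\mathbb E|F(\mu)-F(\hat y)|\le C\mathcal E,\qquad \mathbb E\sum_v\Delta_v\|\hat y_v-\Phi_v(\hat y)\|\le C\mathcal E.\tag{12}$$

**The students agree with the teacher.** Let $\xi$ be the indicator of pool $(j,i)$ divided by $\delta$. Column $i$ of $\nu_j-\hat y$ equals

$$\xi\,(x^i-\hat y^i)+(\xi-\mathbf 1)\,\hat y^i.$$

Condition on all feature components except the $\rho_v$. The first summand then has independent mean-zero coordinates bounded by $1/\delta$. Eqs. (3) and (11) therefore give $\mathbb E\|\nu_j-\hat y\|_*\le CnR$. By Eqs. (6) and (12),

$$\mathbb E\sum_v\Delta_v\|\Phi_v(\nu_j)-\hat y_v\|\le C\mathcal E .$$

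If $v$ is ordinary, neither distribution depends on $\rho_v$. The two draws differ only when $\rho_v$ falls between corresponding cumulative sums, which has probability at most $k\|\Phi_v(\nu_j)-\hat y_v\|_1$. A point fails to be ordinary with probability at most $\eta$. Summing over $j$,

$$\mathbb E\sum_{v\text{ not good}}\Delta_v\le4\eta nW+C\mathcal E.\tag{13}$$

Let $Z$ be the event that $S$ or some $S_j$ is empty. On $Z$, one of the arrays $\mu,\nu_j$ is zero, while $\|\hat y\|_*\ge2nW$. Markov's inequality gives $nW\Pr(Z)\le C\mathcal E$.

**Revenue.** The value $F(x)$ is the sum of $w_{uv}\chi_{x_ux_vx_z}$ over ordered triples $(u,v,z)$. Terms involving a given point $v$ total at most $2\Delta_v$, and $F(x)\le2nW$. Our description of the execution gives

$$2\operatorname{rev}\ge F(x)-2\sum_{v\text{ not good}}\Delta_v-2nW\,\mathbf 1_Z.$$

Given $\hat y$, the labels are independent. Triples of distinct points thus contribute equally to $\mathbb E[F(x)\mid\hat y]$ and to $F(\hat y)$. Other triples contribute at most $4W$ to $F(\hat y)$. Combining this with Eqs. (9), (12) and (13),

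$$\mathbb E\operatorname{rev}\ge\beta\,\mathrm{OPT}-6\eta nW-C(nR+\tau nW).$$

Choose $\tau$ with $C\tau\le\eta$. Since $7\eta nW\le63\eta\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$, the theorem follows. $\square$

### Proof of Cor. 4

Here $R\le\sum_v\sqrt{d_v}\le\sqrt{2nW}$, so $nR\le2nW/\sqrt{d_0}\le18\,\mathrm{OPT}/\sqrt{d_0}$. Apply Thm. 3 with $\varepsilon/2$, taking $\mathsf{ALG}$ to be exhaustive search or the algorithm of Alon et al. Then choose $d_0$ large enough. $\square$

### Proof of Thm. 5

Use the relay rule with the algorithm of Alon et al. and $\varepsilon=0.085$. It guarantees $\mathrm{OPT}/2-C_0nR$ for an absolute constant $C_0\ge1$. Let $q\le1/16$ be a power of $1/4$, fixed below, and let $\theta=q^{3/2}/8$.

**Combining the rules.** Both rules have nonnegative scores, so the algorithm completes $U$ and $V\setminus U$ before joining them. Scores depend only on the candidate clusters, so each part undergoes a valid execution of its own rule.

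Triples meeting both parts earn $(1-q^3-(1-q)^3)\mathrm{Avg}$ in expectation, by symmetry. The part $V\setminus U$ has expected total share $(1-q)^3\mathrm{Avg}$. By Eq. (2), its expected value of $\Gamma$ is at least $(1-q)^4\Gamma\ge\Gamma/2$.

The part $U$ has expected optimum at least $q^3\mathrm{OPT}$. Let $R_U$ be its value of $R$, which is zero unless $|U|\ge2$. Then

$$\mathbb E\bigl[|U|R_U\bigr]\le2\,\mathbb E\Bigl[(|U|-1)\sum_{v\in U}\Bigl(\sum_{u\in V}w_{uv}^2\Bigr)^{1/2}\Bigr]=2q^2(n-1)R .$$

By Prop. 1, Thm. 3 and the nonnegativity of revenue,

$$\mathbb E\operatorname{rev}\ge(1-q^3-3\theta^2)\mathrm{Avg}+\frac{\theta\Gamma}{16}+\max\Bigl\{0,\ \frac{q^3}2\mathrm{OPT}-2C_0q^2(n-1)R\Bigr\}.\tag{14}$$

If $\mathrm{OPT}<2\,\mathrm{Avg}$, the first term exceeds $0.49\,\mathrm{OPT}$. Assume from now on that $\mathrm{OPT}\ge2\,\mathrm{Avg}$.

**Comparing $R$ with $\Gamma$.** A triple whose largest similarity is $w_{uv}$ exceeds its share by at most $\frac13(w_{uv}-w_{zv})+\frac13(w_{uv}-w_{uz})$. Summing and applying Cauchy–Schwarz,

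$$\mathrm{Avg}\le\mathrm{OPT}-\mathrm{Avg}\le\frac13\sum_v\sum_{\{u,z\}\subseteq V\setminus\{v\}}|w_{uv}-w_{zv}|\le\frac13\sqrt{\frac{n-2}2}\;\Gamma .$$

Thus $\Gamma\ge W\sqrt{2(n-2)}\ge W\sqrt{n-1}$.

The $n-1$ similarities at $v$, after subtracting their mean, have Euclidean norm $\sqrt{Y_v(V\setminus\{v\})}/(n-1)$. The triangle inequality gives

$$(n-1)R\le\Gamma+2W\sqrt{n-1}\le3\Gamma.$$

**Choosing $q$.** Since $\mathrm{Avg}\ge\mathrm{OPT}/3$ and $\theta^2=q^3/64$, the first term of Eq. (14) is at least $(1/3-0.35q^3)\mathrm{OPT}$.

If $\Gamma\le q\,\mathrm{OPT}/(60C_0)$, the third term is at least $0.4q^3\mathrm{OPT}$. Otherwise, the second term is at least $q^{5/2}\mathrm{OPT}/(7680C_0)$. This is also at least $0.4q^3\mathrm{OPT}$ once $q$ is a sufficiently small absolute constant. The theorem follows with $c=q^3/20$. $\square$

### Proof of Cor. 6

The rule of Thm. 5 determines all roles from a constant number of bits, and $\mathsf{ALG}$ reads polynomially many. Truncate each $\rho_v$ to $O(\log N)$ bits. The analysis compares $\rho_v$ with a bounded number of thresholds that do not depend on $\rho_v$. With enough bits, none of these comparisons changes, except with total probability at most $c/4$.

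Use the first $O(\log N)$ bits of the ordering component as an address among $O(N^2)$ slots. With enough slots, all addresses are distinct except with probability at most $c/4$. Assume that they are.

The encoder writes a presence bit and the truncated feature into the point's slot of a zero vector. The *table* of a set lists its occupied slots, their features, and the similarities between them, with zeros elsewhere. We let $\psi_{A,B}$ consist of the table of $A\cup B$ and the score. The initializer obtains this from the sum of the two leaf encodings and $w_{uv}$.

The table of $A\cup B\cup C$ is the coordinatewise maximum of the tables of $A\cup C$, $B\cup C$ and $A\cup B$. Since $\max\{a,a'\}=(a+a'+|a-a'|)/2$, it can be computed from the inputs of $\mathrm{MLP}_{\mathrm{update}}$. The table in $\psi_{A,B}$ identifies which points belong to $A\cup B$ rather than $C$.

The new score is a polynomial-time function of these integer data. Scores are rationals of polynomial bit length, so rounding them to polynomially many bits preserves their order. Each map is therefore computed by a Boolean circuit of polynomial size. ReLU gates extract the bits of bounded integers and simulate Boolean gates exactly, which gives the required networks.

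The linear readout selects the score coordinate. The two exceptional events reduce the guarantee by at most $(c/2)\,\mathrm{OPT}$. $\square$

### Proof of Prop. 7

On the path $v_1v_2v_3v_4$, the optimum is $4$. Any tree whose first merge is neither $v_1v_2$ nor $v_3v_4$ earns at most $3$.

Rank all six pairs by the score they would receive if their similarity were $1$, breaking ties with independent uniform priorities. The features are exchangeable, so $v_2v_3$ ranks first with probability $1/6$. In that event it outranks both end edges in the actual input. The expected revenue is therefore at most $4-1/6=\frac{23}{24}\mathrm{OPT}$. $\square$
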